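\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Privacy of the Smooth Private Selection\\ using an Affine Map of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing the best of several candidates is a basic step in the analysis of sensitive data. The smooth private selection of Yamamoto and Shibuya performs this step under differential privacy, with noise scaled to {\it smooth sensitivity}. However, its privacy proof compares two integrals factor by factor, and one-sided noise is left to a second proof. In this study, we derive both guarantees, with the original constants, from one observation: an explicit affine map sends every noise vector for which a candidate wins on a dataset to one for which it wins on the neighboring dataset. The privacy level is then obtained by counting the coordinate operations in the map. The proof uses only the definitions and needs no formula for the output probabilities. It also removes the monotonicity assumption from the one-sided guarantee, and yields a sharper bound when that assumption is kept.
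\end{abstract}

\section{Introduction}

Many analyses of personal data end by reporting a single item, such as the best model or the genetic marker most strongly associated with a disease. Differential privacy \cite{DMNS} limits what such a report reveals about an individual. The standard selection mechanisms \cite{MT,DR,MS} calibrate their randomness to {\it global sensitivity}, which can be far larger than the sensitivity near the dataset at hand.

Yamamoto and Shibuya \cite{YS} addressed this with the smooth private selection, whose noise scale follows the {\it smooth sensitivity} \cite{NRS}. Their main result is its privacy guarantee, stated for two-sided noise in their Theorem~2 and for one-sided noise in their Theorem~3. However, the proof of the former passes through integrals of a density multiplied by many distribution functions, and the proof of the latter is deferred to an online supplement.

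In this study, we show that the output probabilities need not be written down at all. Our contributions are the following:
\begin{enumerate}
\item We prove the two-sided guarantee by applying one affine map to the set of noise vectors for which a given candidate wins.

\item We obtain the one-sided guarantee by dropping some of the operations in that map. The noise density need not be decreasing, as was assumed in \cite{YS}.

\item As supplements, we sharpen the one-sided guarantee for decreasing densities, and we show that some dependence on the number of candidates is unavoidable.
\end{enumerate}

The whole proof of the main result is in Section IV.A.

\section{Related Work}

This section identifies the ideas that we borrow and the points at which this study departs from earlier ones.

\subsection{Smooth Sensitivity}

Nissim, Raskhodnikova, and Smith \cite{NRS} introduced {\it smooth upper bounds} and {\it admissible} noise. They proved privacy for numeric queries by a translation of the noise followed by a rescaling, and our proof follows this pattern. Further noise distributions were proposed in \cite{BS,SID}; we keep to the admissible ones, as in \cite{YS}.

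\subsection{Differentially Private Selection}

When the noise scale is fixed, the noisy maximum is analyzed by shifting only the winner's noise \cite[Claim 3.9]{DR}. This idea has been formulated as a coupling \cite{BGGHS} and as a {\it randomness alignment}, that is, a map of noise vectors that preserves the output \cite{ZK,WDWKZ,DWZK}. The closest formulation is that of Wang et al.\ \cite[Section 2.3]{WDWKZ}, who add twice the sensitivity to the winner's noise. Our map is this alignment composed with a rescaling. The alignment lemma of Ding et al.\ \cite{DWZK} does not apply to it, because that lemma charges for the distance by which the noise moves, and this distance is unbounded under rescaling.

For a data-dependent scale, the closest work is \cite{YS}, to which the mechanism and both guarantees are due. Chaves et al.\ \cite[Theorem 4.2]{CFPMM} study a mechanism of the same form and state a guarantee that does not depend on the number of candidates. Their proof conditions on the already scaled noise of the other candidates and averages over the same law for both datasets, although this law changes with the scale. It therefore does not provide an alternative proof, and Section IV.C shows that no such guarantee holds in the present setting.

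\section{Preliminaries}

Here we collect the definitions needed to state the guarantees. Throughout, $\mathcal{R}=\{1,\dots,m\}$ is the set of candidates and $u: D^n\times\mathcal{R}\to\mathbb{R}$ is a score function.

\subsection{Differential Privacy}

Datasets $x,y\in D^n$ are {\it neighboring} if their Hamming distance $d(x,y)$ is $1$.

\begin{definition}
$($$\epsilon$-Differential Privacy \cite{DMNS}$)$\\
A mechanism $M$ is $\epsilon$-differentially private if
\[
\Pr[M(x)\in E]\le e^{\epsilon}\cdot\Pr[M(y)\in E]
\]
for every neighboring pair $x,y$ and every set $E$ of outputs.
\end{definition}

For outputs in $\mathcal{R}$, it suffices to check single outputs and sum.

\begin{definition}
$($$\beta$-Smooth Upper Bound \cite{NRS,YS}$)$\\
A function $S: D^n\times\mathcal{R}\to[0,\infty)$ is a $\beta$-smooth upper bound for $u$ if every neighboring pair $x,y$ and every $r$ satisfy
\[
|u(x,r)-u(y,r)|\le S(x,r)\le e^{\beta}\cdot S(y,r).
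\]
\end{definition}

The maximum of the left-hand side over the neighbors $y$ is the {\it local sensitivity} $LS(x,r)$. The least smooth upper bound is the {\it smooth sensitivity} $\max_{w} LS(w,r)\,e^{-\beta d(w,x)}$.

\begin{definition}
$($$(\alpha,\beta)$-Admissible \cite{NRS}$)$\\
Let $\alpha,\beta$ be positive functions of $\epsilon$. A density $h$ on $\mathbb{R}$ is $(\alpha,\beta)$-admissible if $Z\sim h$ satisfies
\begin{align*}
\Pr[Z\in B+\Delta]&\ge e^{-\epsilon/2}\cdot\Pr[Z\in B] &&\text{(sliding)},\\
\Pr[Z\in e^{\lambda}B]&\ge e^{-\epsilon/2}\cdot\Pr[Z\in B] &&\text{(dilation)}
\end{align*}
whenever $B$ is measurable, $|\Delta|\le\alpha(\epsilon)$, and $|\lambda|\le\beta(\epsilon)$.
\end{definition}

\subsection{Differentially Private Selection}

\begin{definition}
$($The Smooth Private Selection \cite{YS}$)$\\
Fix $k,l,\epsilon>0$ and an $(\alpha,\beta)$-admissible density $h$, and put $\alpha'=\alpha(k\epsilon)$ and $\beta'=\beta(l\epsilon)$. Take a $\beta'$-smooth upper bound $S$ for $u$, and write $S(x)=\max_r S(x,r)$. The mechanism outputs
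\[
M(x)=\argmax_{r\in\mathcal{R}}\left\{u(x,r)+\frac{S(x)}{\alpha'}\cdot Z_r\right\},
\]
with ties resolved in favor of the smallest index. The $Z_r$ are i.i.d., either with density $h$ (two-sided noise) or with the density $g$ obtained by conditioning $h$ on $[0,\infty)$ (one-sided noise).
\end{definition}

We call the quantity in braces the {\it noisy score} of $r$. In \cite{YS}, one-sided noise is allowed only if $h$ is positive and strictly decreasing on $[0,\infty)$. We do not impose this condition.

\section{Theoretical Contributions}

We first prove the two privacy guarantees. We then give two short supplements, neither of which is needed for those proofs.

\subsection{Privacy Guarantees using an Affine Map}

\subsubsection{Two-Sided Noise}

The idea is to give the winner a head start and then cancel the change of scale.

\begin{theorem}
$($\cite[Theorem 2]{YS}$)$\\
With two-sided noise, $M$ is $\left(k+\frac{m}{2}\,l\right)\epsilon$-differentially private.
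\end{theorem}

\begin{proof}
Fix neighbors $x,y$ and a candidate $i$. By Definition~2, each score differs by at most $S(x)$ between $x$ and $y$, and $S(x)=\rho\,S(y)$ for some $\rho\in[e^{-\beta'},e^{\beta'}]$. Let $W_x,W_y\subseteq\mathbb{R}^m$ be the sets of noise vectors for which $i$ is output on $x$ and on $y$, respectively. With $\mathbf{e}_i$ the $i$-th unit vector, define
\[
T(z)=\rho\cdot(z+2\alpha'\mathbf{e}_i).
\]
When $(x,z)$ is replaced by $(y,T(z))$, the noisy score of $r$ changes by
\[
u(y,r)-u(x,r)+2S(x)\cdot\mathbf{1}[r=i].
\]
This is at least $S(x)$ for $r=i$ and at most $S(x)$ for $r\ne i$. Hence $i$ loses no ground to any rival, and $T(W_x)\subseteq W_y$, ties included.

Let $\mu$ be the law of $m$ independent draws from $h$. A {\it slide} adds $\alpha'$ to one coordinate, and a {\it dilation} multiplies one coordinate by $\rho$. By Definition~3, applied with the other coordinates held fixed, a slide multiplies the $\mu$-measure of a set by at least $e^{-k\epsilon/2}$, and a dilation by at least $e^{-l\epsilon/2}$. Since $T$ consists of two slides and $m$ dilations,
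\[
\mu(W_y)\ge\mu(T(W_x))\ge e^{-k\epsilon-ml\epsilon/2}\cdot\mu(W_x).\qedhere
\]
\end{proof}

\subsubsection{One-Sided Noise}

When the noise is nonnegative, shrinking the winner's noise or enlarging a rival's noise cannot help the winner. These dilations can therefore be dropped.

\begin{theorem}
$($\cite[Theorem 3]{YS}, without monotonicity$)$\\
With one-sided noise, $M$ is $\left(k+\frac{m-1}{2}\,l\right)\epsilon$-differentially private.
\end{theorem}

\begin{proof}
Assume $m\ge2$, since otherwise $M$ is constant, and keep the notation above. The noise vector now has the law $\mu$ conditioned on $Q=[0,\infty)^m$. Let $T'$ perform the two slides of $T$ and then dilate only coordinate $i$ if $\rho\ge1$, and only the other $m-1$ coordinates if $\rho<1$.

For $z\in Q$, we have $T'(z)\in Q$, $T'(z)_i\ge T(z)_i$, and $T'(z)_r\le T(z)_r$ for $r\ne i$. Hence $T'(W_x\cap Q)\subseteq W_y\cap Q$. Since $T'$ has at most $m-1$ dilations,
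\[
\mu(W_y\cap Q)\ge e^{-k\epsilon-(m-1)l\epsilon/2}\cdot\mu(W_x\cap Q).
\]
Dividing by $\mu(Q)$ gives the claim.
\end{proof}

This completes the proof of the main result of \cite{YS}.

\subsection{Enhanced Guarantee for Decreasing Densities}

The map $T'$ rescales the rivals' noise only toward $0$. Under the monotonicity assumed in \cite{YS}, the cost of such a step can be bounded directly.

\begin{corollary}
If $h$ is nonincreasing on $[0,\infty)$, then $M$ with one-sided noise is $\left(k\epsilon+\max\left\{\frac{l\epsilon}{2},\,(m-1)\beta'\right\}\right)$-differentially private.
\end{corollary}

\begin{proof}
If $\rho\ge1$, then $T'$ has one dilation, with factor $e^{-l\epsilon/2}$. If $\rho<1$, then every measurable $B\subseteq[0,\infty)$ satisfies
\[
\int_{\rho B}h(z)\,\mathrm{d}z=\rho\int_B h(\rho z)\,\mathrm{d}z\ge e^{-\beta'}\int_B h(z)\,\mathrm{d}z,
\]
so the factor $e^{-\beta'}$ can be used for each of the $m-1$ dilations in the proof of Theorem~2.
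\end{proof}

For example, the main experiments in \cite{YS} use $h(z)\propto1/(1+z^4)$ with $\beta(\epsilon)=\epsilon/6$. For $m\ge4$, Corollary~1 then reduces the term $(m-1)l\epsilon/2$ to $(m-1)l\epsilon/6$.

\subsection{Dependence on the Number of Candidates}

One might hope to shorten the proof further by not paying for the rivals' noise. The following example rules this out. It uses the Cauchy density $h(z)=1/(\pi(1+z^2))$, which is $(\epsilon/2,\epsilon/2)$-admissible because $\ln h(z+\Delta)$ and $\ln(e^{\lambda}h(e^{\lambda}z))$ are $1$-Lipschitz in $\Delta$ and $\lambda$, respectively.

\begin{proposition}
Let the noise be two-sided Cauchy, and let $S$ be the $\beta'$-smooth sensitivity. For any $\alpha',\beta',C>0$, there are $m$ and $u$ for which $M$ is not $C$-differentially private.
\end{proposition}

\begin{proof}
Choose $t$ with $t(1-e^{-\beta'})>C$. On $D^n=\{0,1\}^2$, set
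\[
u(w,r)=w_1w_2+\frac{m}{\pi t\alpha'}\cdot\mathbf{1}[r=1].
\]
The local sensitivity is $0$ at $(0,0)$ and $1$ elsewhere. Thus the neighbors $x=(0,0)$ and $y=(0,1)$ have $S(x)=e^{-\beta'}$ and $S(y)=1$. The Cauchy distribution function $F$ satisfies $1-F(v)\sim1/(\pi v)$ as $v\to\infty$. By bounded convergence,
\[
\Pr[M(w)=1]=\mathbb{E}\!\left[F\!\left(Z_1+\frac{m}{\pi tS(w)}\right)^{m-1}\right]\to e^{-tS(w)}
\]
as $m\to\infty$. Therefore $\Pr[M(x)=1]/\Pr[M(y)=1]$ tends to $\exp(t(1-e^{-\beta'}))>e^{C}$.
\end{proof}

\section{Comparison with the Existing Proof}

The two-sided proof in \cite{YS} has four steps. It expresses each output probability as an integral over the winner's noisy score, replaces the rivals' scores by their worst-case values, shifts the variable of integration, and compares the $m$ factors of the integrands. The last step also requires a version of Definition~3 for densities, with the Jacobian of the rescaling taken into account.

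In Section IV.A, these steps are replaced by the inclusion $T(W_x)\subseteq W_y$ and a count of operations. The count of two slides and $m$ dilations agrees with the accounting in \cite{YS}. However, Definition~3 is used only for sets, as it is stated. Ties need no separate argument, and neither does the case $S(x)=0$, because we never divide by $S(x)$.

For one-sided noise, \cite{YS} refers to a separate proof, described there as similar to the two-sided one. We have not seen that supplement, so we claim no priority for distinguishing $\rho\ge1$ from $\rho<1$. Our proof reuses both the inclusion and the measure $\mu$, and so requires no sliding or dilation estimates for $g$.

\section{Conclusion}

We proved both privacy guarantees of the smooth private selection by moving the winning noise vectors with an affine map and counting its coordinate operations. The same argument weakened the assumption for one-sided noise and sharpened the bound for decreasing densities. Two questions are left for future work:
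\begin{enumerate}
\item[i)] Finding the exact growth of the privacy loss in $m$ for specific densities, such as $h(z)\propto1/(1+|z|^{\gamma})$;

\item[ii)] Deciding whether a similar map can handle a separate noise scale for each candidate.
\end{enumerate}

\end{document}
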